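\documentclass[twocolumn,pra]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Distributed erasure of quantum correlations,\\ with applications to entanglement cost, catalysis, and capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that several finite-dimensional quantum systems are in a known correlated state, and that each system is itself shared among distant laboratories. We define the distributed erasure cost as the least rate of local unitary noise that turns many copies of this state into the product of its marginals, when quantum communication is allowed only at a vanishing rate. We prove that this cost equals the total correlation. The main step shows that many copies of any block of systems can be converted, in trace distance, into independent copies of the block's average marginal, using shared randomness and a vanishing rate of quantum communication. There are three consequences. First, the entanglement cost of a correlated collection of bipartite systems is at least that of the product of their marginals; in particular, entanglement cost is strongly superadditive when the marginals are equal. Second, for a distillable initial state and an arbitrary target, neither correlated catalysts nor a per-copy error criterion increases the asymptotic conversion rate under local operations and classical communication. Thus such catalysts never lower the entanglement cost. Third, the classical, quantum, and private capacities of a channel are suprema, over inputs to a single use, of the corresponding asymptotic rates of the output state. These rates remain regularized quantities.
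\end{abstract}

\maketitle

\section{Introduction}

Landauer's principle attaches a physical price to forgetting \cite{L61}. Groisman \textit{et al}.~found the price of forgetting a correlation: many copies of a bipartite state can be made product by random local unitaries, and the least rate of randomness is the quantum mutual information \cite{GPW05}. Berta \textit{et al}.~then studied erasure tasks in which something has to be spared \cite{BBMW18}. In their deconstruction and conditional erasure protocols, the correlations of a system $A$ are removed while the state of two other systems $BE$ is kept, and the price is the conditional mutual information. They also showed that this price is in general attainable only if $A$ and $E$ can be processed together in one place.

In this paper we consider erasure when the objects to be spared cannot be brought into one place. Suppose that Alice and Bob share two entangled pairs, $Y_1=A_1B_1$ and $Y_2=A_2B_2$, which are correlated with each other. They hold many copies of the joint state $\sigma_{Y_1Y_2}$ and would like to arrange that
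\begin{enumerate}
\item the two pairs become independent, and
\item the state of each pair, including its entanglement, is negligibly disturbed.
\end{enumerate}
We call this task \textit{distributed erasure}. In a single laboratory one could discard $Y_2$ and prepare it afresh. Across two laboratories that would consume entanglement, while generic local noise would destroy the entanglement that is to be kept.

Several basic questions of entanglement theory turn on this task. The usual asymptotic rates refer to \textit{independent} copies of a target state. It is conceivable that correlated copies, each of them correct when examined alone, are cheaper to make. A catalyst that is allowed to become correlated with its output produces copies of exactly this kind when it is reused \cite{KDS21,LS21,GKS24}. In the resource theory of asymmetry such correlations are extremely powerful \cite{TS22,ST24}. In entanglement theory, the failure of strong superadditivity for the entanglement of formation \cite{S04,H09} shows that they cannot simply be ignored. If distributed erasure is free, however, then correlated copies are asymptotically as good as independent ones.

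We show that it is free, apart from shared randomness and a vanishing rate of quantum communication.

\section{Main result}

Let $\sigma_{Y_1\cdots Y_m}$ be a known state of finite-dimensional systems, each divided among a fixed set of laboratories. Our main result is that its distributed erasure cost, with a vanishing rate of quantum communication, is the total correlation
\begin{equation}
I(Y_1;\cdots;Y_m)_\sigma\equiv\sum_{j=1}^mH(Y_j)_\sigma-H(Y_1\cdots Y_m)_\sigma
\end{equation}
(Theorem~\ref{thm:main}). The noise consists of random permutations of the copies, which the laboratories can apply locally.

Permutations alone do not suffice. If $Y_1$ and $Y_2$ are equal uniform bits, then the two permuted strings still have equal Hamming weights, and so their joint state is almost perfectly distinguishable from the product. In general the remaining correlations sit in collective, noncommuting degrees of freedom that are spread over all laboratories. Our main tool, Theorem~\ref{thm:repair}, resets these degrees of freedom for $n$ copies with $o(n)$ qubits of communication. It has the following consequences, all in finite dimensions.

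\begin{enumerate}
\item The entanglement cost satisfies
\begin{equation}
E_C(\sigma_{A_1A_2:B_1B_2})\geq E_C(\sigma_{A_1B_1}\otimes\sigma_{A_2B_2}).
\end{equation}
A state of $m$ pairs whose average marginal is $\rho$ costs at least $mE_C(\rho)$ (Theorem~\ref{thm:cost}).

\item If the initial state is distillable, then its conversion rate to any target under local operations and classical communication (LOCC) is unchanged by allowing correlated catalysts and checking the output one copy at a time (Theorem~\ref{thm:cat}).

\item The quantum capacity of a channel is the supremum of the one-way distillable entanglement of the states that a single use can produce. Analogous formulas hold for the classical and private capacities (Theorem~\ref{thm:cap}).
\end{enumerate}

The closest earlier result to the first statement is due to Mazzola \textit{et al}., who proved superadditivity with equal marginals for regularized relative entropies of resource \cite{MSR26b}. Related work on almost independent sources \cite{MSR26a,GLHL26} and on blurring \cite{Lami25} controls entropies, hypothesis tests, or operator domination. Such control does not directly bound the entanglement cost, which can drop by an arbitrary amount under one bit of noise \cite{HHHO05}. We therefore construct an actual conversion in trace distance.

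Concerning the second statement, asymptotic conversion is known to imply catalytic conversion \cite{DFLY05,SS21,KDS21,LS21}. For distillable states, Ganardi \textit{et al}.~proved that correlated catalysis is equivalent to asymptotic conversion with a per-copy error criterion, and that it does not increase distillable entanglement \cite{GKS24}. What we add is the passage to the standard global error criterion for arbitrary mixed targets. Concerning the third, the known relations between capacities and distillation optimize over inputs to arbitrarily many uses \cite{HHH00,MSW04,DW05}.

The proof borrows a picture from quantum local asymptotic normality \cite{KG09}: the collective fluctuations of many copies consist of a classical Young diagram and finitely many weakly excited oscillators. Draining such an oscillator by a collective coupling appears, for qubits, in \cite{GJK08}. We combine this picture with the distributed simulation of quantum queries \cite{BCW98}. Fluctuations of relative size $n^{-1/2}$ can be addressed with about $\sqrt n$ coherent queries, and this is the source of the sublinear cost.

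Section~\ref{sec:back} collects the results that we cite, and Section~\ref{sec:prot} defines the protocols. Section~\ref{sec:conv} proves the lower bound on the erasure cost. Section~\ref{sec:repair} proves Theorem~\ref{thm:repair}, from which Section~\ref{sec:ach} derives the matching upper bound. Sections~\ref{sec:cost}--\ref{sec:cap} treat the three consequences, and Section~\ref{sec:disc} lists what remains open.

\section{Background}\label{sec:back}

\subsection{Basics of quantum information}

All Hilbert spaces are finite-dimensional, and logarithms are to base two. Two states are \textit{$\varepsilon$-close} if the trace norm of their difference is at most $\varepsilon$. We use typical projectors, the gentle measurement lemma, Uhlmann's theorem, and the Araki--Lieb inequality as presented in \cite{W17}. We also use that the conditional entropies $H(X|J)$ of two $\varepsilon$-close states differ by at most $\varepsilon\log|X|+2$, whatever the dimension of $J$ \cite{W16}.

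The covering lemma \cite{AW02,W17} is the following. Let $\{\sigma_x\}$ be an ensemble of states, and let $\Pi$ and $\Pi_x$ be projectors with
\begin{gather}
\Tr\{\Pi\sigma_x\}\geq1-\delta,\qquad \Tr\{\Pi_x\sigma_x\}\geq1-\delta,\nonumber\\
\Tr\{\Pi\}\leq D,\qquad \Pi_x\sigma_x\Pi_x\leq\Pi_x/D'.
\end{gather}
Then the uniform mixture of some list of $O(\delta^{-3}(D/D')\log 2D)$ members is $O(\delta^{1/4})$-close to the ensemble average.

\subsection{Schur--Weyl duality}

Let $X$ have dimension $d\geq2$, with basis $|1\rangle,\ldots,|d\rangle$. We call the factors of $X^n$ \textit{sites}, and we call a state \textit{exchangeable} if it is invariant under permutations of the sites. The facts below can be found in \cite{FH91}.

There is a decomposition
\begin{equation}
X^n=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda
\end{equation}
into \textit{sectors} labeled by Young diagrams $\lambda_1\geq\cdots\geq\lambda_d\geq0$ with $n$ boxes. Permutations act irreducibly and inequivalently on the spaces $\mathcal P_\lambda$. The collective operators
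\begin{equation}
S_{ij}\equiv\sum_{t=1}^n|i\rangle\langle j|_{X_t}
\end{equation}
act irreducibly on the spaces $\mathcal Q_\lambda$.

A \textit{weight} $\mu$ is a joint eigenvalue of $(S_{11},\ldots,S_{dd})$. Every weight in sector $\lambda$ satisfies
\begin{equation}
\lambda-\mu=\sum_{a=1}^{d-1}c_a(e_a-e_{a+1})
\end{equation}
with integers $c_a\geq0$, where the $e_a$ are the unit vectors. We call $\ell\equiv\sum_ac_a$ the \textit{level}, so that $\|\lambda-\mu\|_\infty\leq\ell$. For $i<j$, the operator $S_{ij}$ adds $e_i-e_j$ to the weight and lowers the level by $j-i$.

Level zero of $\mathcal Q_\lambda$ is spanned by the highest-weight vector $|\lambda\rangle$. We write
\begin{equation}
\Gamma_\lambda\equiv|\lambda\rangle\langle\lambda|\otimes I_{\mathcal P_\lambda}/\dim\mathcal P_\lambda .
\end{equation}
By Schur's lemma, every exchangeable state supported on level zero is a mixture of the states $\Gamma_\lambda$.

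The level is detected by the operator
\begin{equation}
N\equiv\sum_{i<j}S_{ij}^\dagger S_{ij}.
\end{equation}
Indeed, the Casimir operator
\begin{equation}
\sum_{i,j}S_{ij}S_{ji}=\sum_iS_{ii}^2+\sum_{i<j}(S_{ii}-S_{jj})+2N
\end{equation}
is a scalar on each sector, and $N$ vanishes at level zero. It follows that on the weight-$\mu$ subspace of sector $\lambda$, the operator $N$ is the scalar
\begin{equation}
N=\frac12\sum_ac_a\left[(\lambda_a-\lambda_{a+1})+(\mu_a-\mu_{a+1})+2\right].\label{eq:casimir}
\end{equation}

If $\rho=\sum_ip_i|i\rangle\langle i|$, then $\rho^{\otimes n}$ acts on weight $\mu$ as the scalar $p^\mu\equiv\prod_ip_i^{\mu_i}$. We write $\rho^{\otimes n}=\sum_\lambda P_n(\lambda)\rho_\lambda$, where $\rho_\lambda$ is a state on sector $\lambda$. For distinct $p_i$, and with $l_i\equiv\lambda_i+d-i$, the dimension and character formulas give
\begin{equation}
P_n(\lambda)=\frac{n!\prod_{i<j}(l_i-l_j)}{\prod_il_i!}\cdot\frac{\det(p_i^{l_j})}{\prod_{i<j}(p_i-p_j)}.\label{eq:SW}
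\end{equation}

\subsection{Quantum query algorithms}

We need three algorithms. In each of them, all gates other than the named unitaries act only on auxiliary registers.

\textit{Hamiltonian simulation} \cite{LC19,GSLW19}. Let $W$ be a unitary whose block $\langle0|W|0\rangle=M$ is Hermitian. Then $e^{-i\tau M}$ can be implemented with diamond-norm error $\delta\leq1/2$ by $O(|\tau|+\log(1/\delta))$ controlled uses of $W$ and $W^\dagger$.

\textit{Phase estimation} \cite{CEMM98}. Let a state be supported in the eigenspace of a unitary $U$ with eigenvalue $e^{2\pi i\phi}$. One controlled use of each of $U,U^2,\ldots,U^{2^{b-1}}$ leaves the state unchanged and gives an estimate of $\phi$. Its error modulo one exceeds $w2^{-b}$ with probability $O(1/w)$.

\textit{Search} \cite{BBHT98}. With $O(\sqrt b)$ queries to a string of $b$ bits, one can detect a one with probability at least $15/16$ if there is any, and never report a one if there is none.

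\section{Distributed erasure protocol}\label{sec:prot}

\subsection{Repairs}

From now on a site $X$ is a tensor product of $k$ shares, one for each of $k$ laboratories. It is convenient to route all communication through a server, which may be located in one of the laboratories.

\begin{definition}[Repair]
A \textit{repair} is a channel on $X^n$ realized as follows. A server, initially uncorrelated with everything else, may apply arbitrary channels to the registers that it holds. Following a fixed schedule, it sends a register to a laboratory. The laboratory applies a unitary to that register and its own shares, and returns the register. The \textit{size} of the repair is the total number of qubits sent in both directions.
\end{definition}

A small repair can do little to entropies or to entanglement.

\begin{lemma}\label{lem:small}
Consider a repair of size $q$.
\begin{enumerate}
\item It changes by at most $q$ the joint entropy of any set of laboratories together with any external system.
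\item For two laboratories, it can be implemented by LOCC and $q$ ebits.
\end{enumerate}
\end{lemma}

\begin{proof}
By subadditivity and the Araki--Lieb inequality, the arrival or departure of $s$ qubits changes the entropy in question by at most $s$. The other steps do not change it. For the second claim, place the server in one laboratory and teleport the messages.
\end{proof}

It can nevertheless act on all sites collectively. In the next lemma the implied constants depend only on $k$ and $d$, and $G$ denotes a register of the server.

\begin{lemma}\label{lem:tools}
The following can be done by repairs.
\begin{enumerate}
\item Any channel on $s$ sites of the server's choice, with size $O(s+\log\binom ns)$.
\item Any permutation of the sites that the server chooses from a fixed list of $M$, with size $O(\log2M)$.
\item A \textit{query} $\sum_t|t\rangle\langle t|\otimes u_{X_tG}$, where $u$ is unitary and the server's index $t$ ranges over a fixed block of $b$ sites, with size $O(\log2b)$.
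\item The evolution $e^{-i\theta H}$, where $H=\sum_th_{X_tG}$ and $h$ is Hermitian with $\|h\|\leq d$, with diamond-norm error $1/n$ and size $O((n|\theta|+\log n)\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, the server sends each laboratory in turn a register naming the $s$ positions, together with blank registers. Controlled on the name, the laboratory swaps its shares at those positions with the blanks. The server then holds the $s$ sites and acts on them, and a second round of swaps puts them back. For the second item, it sends the name of the permutation to be used as a control.

The third item is the first with $s=1$ and the name in superposition, as in \cite{BCW98}. The blanks return to their initial state, so coherence is preserved.

For the fourth, choose a unitary $u$ on $XG$ and one more qubit with $\langle0|u|0\rangle=h/d$. A query to all $n$ sites, conjugated by the preparation of a uniform superposition of indices, has $H/(nd)$ as a block. Now apply Hamiltonian simulation with $\tau=nd\theta$.
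\end{proof}

The server can skip any of these operations without changing the schedule, by choosing the identity. We will also use \textit{replacement noise} of strength $x<1/4$, which replaces each site independently, with probability $x$, by a fixed state. With probability $1-o(1)$ at most $2xn$ sites are replaced. By the first item, this channel is therefore implemented with error $o(1)$ by a repair of size $O(nx\log(1/x))$.

\subsection{Erasure cost}

Let $X=Y_1\cdots Y_m$, where each $Y_j$ is divided among the laboratories. An $(n,M,q,\varepsilon)$ distributed erasure protocol for $\sigma_X$ consists of an ensemble $\{\alpha_i,U_i\}_{i=1}^M$ of unitaries on $X^n$, each a tensor product over the laboratories, and a repair $\mathcal R$ of size at most $q$. Writing
\begin{equation}
\omega\equiv\sum_i\alpha_iU_i\sigma^{\otimes n}U_i^\dagger,\label{eq:noise}
\end{equation}
we require that
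\begin{equation}
\left\|\mathcal R(\omega)-(\sigma_{Y_1}\otimes\cdots\otimes\sigma_{Y_m})^{\otimes n}\right\|_1\leq\varepsilon.\label{eq:goal}
\end{equation}
This single condition expresses both independence and negligible disturbance.

\begin{definition}[Achievable rate]
A rate $R$ is achievable for distributed erasure of $\sigma$ if an $(n,M,\varepsilon n,\varepsilon)$ protocol with $M\leq2^{n(R+\varepsilon)}$ exists for every $\varepsilon\in(0,1)$ and all sufficiently large $n$.
\end{definition}

\begin{definition}[Distributed erasure cost]
The cost $\mathcal D(Y_1;\cdots;Y_m)_\sigma$ is the infimum of the achievable rates.
\end{definition}

\begin{remark}
It is not evident from the definition that the cost is finite. Finiteness is the part of the result that matters in entanglement theory, where shared randomness is free.
\end{remark}

\section{Erasure cost is lower bounded by total correlation}\label{sec:conv}

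\begin{proposition}\label{prop:conv}
For every state $\sigma$,
\begin{equation}
I(Y_1;\cdots;Y_m)_\sigma\leq\mathcal D(Y_1;\cdots;Y_m)_\sigma.
\end{equation}
\end{proposition}

\begin{proof}
Consider an $(n,M,q,\varepsilon)$ protocol and let $f\equiv\varepsilon n\log d+2$. Then
\begin{align}
n\sum_jH(Y_j)_\sigma&\leq H(X^n)_{\mathcal R(\omega)}+f\nonumber\\
&\leq H(X^n)_\omega+q+f\nonumber\\
&\leq nH(X)_\sigma+\log M+q+f.
\end{align}
The first inequality follows from \eqref{eq:goal} and continuity of entropy. The second is Lemma~\ref{lem:small}. The third holds because \eqref{eq:noise} is a mixture of $M$ states of entropy $nH(X)_\sigma$. Put $q=\varepsilon n$, divide by $n$, and let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\section{From exchangeable states to independent copies}\label{sec:repair}

The states that we can repair are singled out by a condition on two sites.

\begin{definition}[Centered state]
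A state $\omega$ on $X^n$ is \textit{$(\rho,C)$-centered} if it is exchangeable and
\begin{equation}
\Tr\{\omega_{X_1X_2}(h\otimes h)\}\leq C/n\label{eq:centered}
\end{equation}
for all Hermitian $h$ with $\|h\|\leq1$ and $\Tr\{\rho h\}=0$.
\end{definition}

\begin{theorem}\label{thm:repair}
For every state $\rho$ on $X$ and every $\varepsilon>0$ there is an $\eta>0$ with the following property. Let $\rho_0$ be a state that is $\eta$-close to $\rho$, and let $C\geq0$. For all sufficiently large $n$, there is a repair $\mathcal R$ of size at most $\varepsilon n$ such that
\begin{equation}
\left\|\mathcal R(\omega)-\rho^{\otimes n}\right\|_1\leq\varepsilon
\end{equation}
for every $(\rho_0,C)$-centered state $\omega$ on $X^n$.
\end{theorem}

It is important that $\eta$ does not depend on $C$. Most of the work lies in the following special case.

\begin{proposition}\label{prop:generic}
Let $\rho$ have eigenvalues $p_1>\cdots>p_d>0$. For all $C\geq0$ and $\varepsilon>0$, and all sufficiently large $n$, there is a repair of size $O(n^{3/4}\log n)$ that maps every $(\rho,C)$-centered state to a state $\varepsilon$-close to $\rho^{\otimes n}$.
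\end{proposition}

The repair has three stages. It cools the state to level zero, gives the Young diagram the distribution $P_n$, and heats each $\Gamma_\lambda$ to $\rho_\lambda$.

Until Section~\ref{sec:general} we work in the eigenbasis of this $\rho$. Implied constants may depend on all parameters other than $n$, except that those in expressions $O(\sqrt\delta)$ are absolute. Call a diagram $\lambda$ with $n$ boxes \textit{regular} if $\|\lambda-np\|_\infty\leq n^{3/5}$, and set $\gamma\equiv\frac14\min_a(p_a-p_{a+1})$. Equation~\eqref{eq:casimir} gives
\begin{equation}
\gamma n\ell\leq N\leq2n\ell\quad\text{if }\min_a(\mu_a-\mu_{a+1})\geq2\gamma n.\label{eq:gap}
\end{equation}
The condition on $\mu$ holds for large $n$ whenever $\mu=np+O(n^{3/5})$.

\subsection{Cooling}

Let $\Pi_0$ be the projector onto level zero. Let $W_L$ be the projector onto the levels $\ell\leq L$ of the regular sectors.

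\begin{lemma}\label{lem:low}
For all $C\geq0$ and $\delta>0$ there is an integer $L\geq1$ such that, for large $n$, every $(\rho,C)$-centered state $\omega$ satisfies $\Tr\{\omega W_L\}\geq1-\delta$.
\end{lemma}

\begin{proof}
For $h$ as in \eqref{eq:centered}, exchangeability gives
\begin{equation}
\Tr\Big\{\omega\Big(\sum_th_{X_t}\Big)^2\Big\}\leq(1+C)n.
\end{equation}
Each $S_{ii}-np_i$ is a sum of this form. For $i<j$ we have $S_{ij}=H+iH'$ with two such sums, so that $S_{ij}^\dagger S_{ij}\leq2H^2+2H'^2$.

Measure the commuting observables $\lambda$ and $\mu$. The expectations of $\|\mu-np\|_2^2$ and of $N$ are $O(n)$. Hence $\|\mu-np\|_\infty\leq\frac12n^{3/5}$ with probability $1-o(1)$. On this event $\ell\leq N/(\gamma n)$ by \eqref{eq:gap}. Markov's inequality now bounds the probability of $\ell>L$ by $c/L+o(1)$, where $c$ depends only on $\rho$ and $C$. Finally, if both bounds hold, then $\lambda$ is regular for large $n$, because $\|\lambda-\mu\|_\infty\leq L$.
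\end{proof}

Let $G$ have an orthonormal basis consisting of $|0\rangle$ and $|ij\rangle$ for $i<j$. Given $L$, define
\begin{equation}
H\equiv\sum_{i<j}S_{ij}\otimes|ij\rangle\langle0|+\text{h.c.},\qquad\theta\equiv(2nL)^{-1/2}.
\end{equation}
Since $H^2$ acts as $N$ on vectors of the form $|v\rangle|0\rangle$,
\begin{multline}
e^{-i\theta H}|v\rangle|0\rangle=\cos(\theta\sqrt N)|v\rangle|0\rangle\\
-i\sum_{i<j}S_{ij}\frac{\sin(\theta\sqrt N)}{\sqrt N}|v\rangle|ij\rangle.\label{eq:step}
\end{multline}
Let $U$ be the product of $T$ such steps, each using its own copy of $G$. For a string $g$ of $T$ basis labels, set
\begin{equation}
K_g\equiv\langle g|U|0^T\rangle,\qquad F\equiv\sum_gK_g^\dagger\Pi_0K_g.
\end{equation}
The \textit{cooling channel} has Kraus operators $K_g$, and $F$ gives the probability that it reaches level zero. Each $K_g$ commutes with permutations, preserves sectors, and shifts weights by a fixed vector. In particular, $F$ preserves both sectors and weights.

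\begin{lemma}\label{lem:cool}
For all $L\geq1$ and $\delta>0$ there is a $T$, independent of $n$, such that $F\geq(1-\delta)W_L$ for large $n$. The unitaries $U$ and $U^\dagger$ can be implemented with error $o(1)$ by repairs of size $O(\sqrt n\log n)$.
\end{lemma}

\begin{proof}
It suffices to bound $\langle v|F|v\rangle$ for a unit vector $|v\rangle$ of definite sector and weight in the range of $W_L$. Measure each copy of $G$ after its step. The conditional vector continues to have a definite weight, and its level never increases.

While the level is positive, \eqref{eq:gap} gives $\gamma/(2L)\leq\theta^2N\leq1$. By \eqref{eq:step}, the level then drops in the next step with probability at least $\kappa\equiv\sin^2\sqrt{\gamma/(2L)}$. The probability of not reaching level zero is thus at most the probability of fewer than $L$ successes in $T$ independent trials with success probability $\kappa$. This is at most $\delta$ for large $T$. The bound on the size follows from Lemma~\ref{lem:tools}, because $n\theta=O(\sqrt n)$.
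\end{proof}

Suppose that $\omega$ is exchangeable and $\Tr\{\omega W_L\}\geq1-\delta$. The cooled state is exchangeable, and it has probability at least $1-2\delta$ of lying at level zero of a regular sector. By the gentle measurement lemma, it is $O(\sqrt\delta)$-close to a mixture of states $\Gamma_\lambda$ with $\lambda$ regular. If $\omega$ lies in a single sector $\lambda$, then this mixture is $\Gamma_\lambda$ itself.

\subsection{Adjusting the Young diagram}

We do not measure $\lambda$ exactly. An estimate with error $o(\sqrt n)$ suffices, because $P_n$ is insensitive to shifts of that size.

\begin{lemma}\label{lem:smooth}
Let $\nu$ have distribution $P_n$. Uniformly over integer vectors $s$ with $\sum_is_i=0$ and $\|s\|_\infty\leq dn^{1/3}$, the distribution of $\nu+s$ is $o(1)$-close to $P_n$.
\end{lemma}

\begin{proof}
Consider \eqref{eq:SW} for $\|\lambda-np\|_\infty\leq2n^{3/5}$. Since the $p_i$ are strictly decreasing, every other term of the determinant is exponentially smaller than its diagonal term. Also $l_i!=(1+o(1))\lambda_i!(np_i)^{d-i}$ and $l_i-l_j=(1+o(1))n(p_i-p_j)$. Therefore, uniformly in this range,
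\begin{equation}
P_n(\lambda)=(1+o(1))\frac{n!}{\prod_i\lambda_i!}p^\lambda.
\end{equation}
For regular $\nu$ it follows that
\begin{align}
\frac{P_n(\nu+s)}{P_n(\nu)}&=(1+o(1))\prod_i\frac{(np_i)^{s_i}\nu_i!}{(\nu_i+s_i)!}\nonumber\\
&=1+o(1).
\end{align}
The first equality uses $\sum_is_i=0$. The second holds because the product consists of $O(n^{1/3})$ factors, each equal to $1+O(n^{-2/5})$. Finally, $\rho^{\otimes n}$ is $(\rho,0)$-centered, so $\nu$ is regular with probability $1-o(1)$ by Lemma~\ref{lem:low}.
\end{proof}

Set $r\equiv\lceil n^{2/3}\rceil$ and $n'\equiv n-r$.

\begin{lemma}\label{lem:adjust}
There is a repair of size $O(n^{3/4}\log n)$ whose output depends only on the state of the first $n'$ sites and which has the following property. If that state is $\Gamma_\lambda$ for a regular diagram $\lambda$ with $n'$ boxes, then the output is $o(1)$-close to $\sum_\nu P_n(\nu)\Gamma_\nu$, uniformly in $\lambda$.
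\end{lemma}

\begin{proof}
On the first $n'$ sites, $S_{ii}$ equals $\lambda_i$ on the support of $\Gamma_\lambda$. For each $i<d$, apply phase estimation to $e^{i\pi S_{ii}/n}$ with $n^{3/4}\leq2^b<2n^{3/4}$. The controlled powers are evolutions of the kind in Lemma~\ref{lem:tools}. Together they have size $O(n^{3/4}\log n)$ and implementation error $o(1)$.

Round the estimates, and choose the last coordinate so that the sum is $n'$. This leaves $\Gamma_\lambda$ undisturbed and yields an integer vector $\hat\lambda$. With probability $1-o(1)$, the error $s\equiv\lambda-\hat\lambda$ satisfies $\|s\|_\infty\leq dn^{1/3}$.

The server now samples $\nu$ from $P_n$, independently of $s$. With probability $1-o(1)$,
\begin{equation}
\nu-\hat\lambda=rp+O(n^{3/5}),
\end{equation}
which is a vector of positive integers with sum $r$. The server replaces the last $r$ sites by a basis string $|z\rangle$ of this weight. It then moves these $r$ sites to uniformly random distinct positions, keeping the other sites in order. Both steps have size $O(r\log n)$.

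Since $\Gamma_\lambda$ is exchangeable, the result is the average of $\Gamma_\lambda\otimes|z\rangle\langle z|$ over all permutations. It has weight $\nu+s$. For $i<j$, the part of $S_{ij}$ acting on the first $n'$ sites annihilates $\Gamma_\lambda$. Hence
\begin{equation}
\Tr\{N(\Gamma_\lambda\otimes|z\rangle\langle z|)\}=\sum_{i<j}(\nu_j-\hat\lambda_j)\leq dr,
\end{equation}
and permutations do not change this expectation. By \eqref{eq:gap}, the level is positive with probability at most $dr/(\gamma n)=o(1)$.

The only exchangeable state of level zero and weight $\nu+s$ is $\Gamma_{\nu+s}$. So the output is $o(1)$-close to $\Gamma_{\nu+s}$. Averaging over $\nu$ and $s$ with Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\subsection{Heating}

We heat by running the cooling unitary backward from a suitably weighted record.

\begin{lemma}\label{lem:heat}
For every $\delta\in(0,1)$ and large $n$, there is a repair of size $O(\sqrt n\log n)$ that maps $\sum_\lambda P_n(\lambda)\Gamma_\lambda$ to a state $7\delta$-close to $\rho^{\otimes n}$.
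\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:low} and \ref{lem:cool}, we can fix $L$ and $T$ such that $\Tr\{\rho^{\otimes n}F\}\geq1-2\delta$. For a record $g$, let $w(g)$ be the product of $p_j/p_i$ over its entries of the form $ij$. The sum $Z\equiv\sum_gw(g)$ does not depend on $n$.

In one \textit{attempt}, the server prepares $|g\rangle$ with probability $w(g)/Z$, applies $U^\dagger$, and measures the $T$ copies of $G$. The attempt succeeds if the outcome is $0^T$. On input $\Gamma_\lambda$, the unnormalized state upon success is
\begin{equation}
\frac1Z\sum_gw(g)K_g^\dagger\Gamma_\lambda K_g=\frac{P_n(\lambda)}{Zp^\lambda\dim\mathcal P_\lambda}\,\rho_\lambda F.\label{eq:heat}
\end{equation}
The equality holds because $K_g^\dagger\Gamma_\lambda K_g$ is supported on a single weight of sector $\lambda$, on which $\rho^{\otimes n}$ equals $p^\lambda w(g)$.

The operator $F$ commutes with $\rho_\lambda$, and $0\leq F\leq I$. The normalized version of \eqref{eq:heat} is therefore $2(1-\Tr\{\rho_\lambda F\})$-close to $\rho_\lambda$. Averaged over $P_n$, this error is at most $4\delta$. The term $g=0^T$ on the left of \eqref{eq:heat} equals $\Gamma_\lambda/Z$, so the attempt succeeds with probability at least $1/Z$.

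Now suppose that the attempt fails. Assign height $j-i$ to $|ij\rangle$ and height zero to $|0\rangle$. The evolution conserves the sum of the level and all the heights. Hence the sites are left in an exchangeable state of sector $\lambda$ with level at most $dT$. If $\lambda$ is regular, then a second cooling channel restores $\Gamma_\lambda$ up to error $O(\sqrt{\delta'})$. We obtain this channel from Lemma~\ref{lem:cool} with level bound $dT$ and error parameter $\delta'$.

Schedule $u$ attempts, each followed by such a cooling step, and let the server skip everything after the first success. For regular $\lambda$, the output differs from the normalized version of \eqref{eq:heat} by at most
\begin{equation}
2(1-1/Z)^u+u\,O(\sqrt{\delta'}).
\end{equation}
Choose first $u$ and then $\delta'$ so that each term is at most $\delta$. None of these choices depends on $n$, so the total size is $O(\sqrt n\log n)$. Irregular diagrams and implementation errors contribute $o(1)$.
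\end{proof}

\medskip
\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The marginal of a $(\rho,C)$-centered state on the first $n'$ sites is again $(\rho,C)$-centered. Cool these sites, using Lemmas~\ref{lem:low} and \ref{lem:cool}. Then apply Lemmas~\ref{lem:adjust} and \ref{lem:heat}. The total size is $O(n^{3/4}\log n)$. The total error is $O(\sqrt\delta)+o(1)$, which is at most $\varepsilon$ for small $\delta$ and large $n$.
\end{proof}

\subsection{Arbitrary target states}\label{sec:general}

A little replacement noise makes the spectrum positive and nondegenerate. If the target does not have full rank, the sites pushed outside its support must be found afterward. A search over all $n$ sites would cost $\log n$ qubits per query, which is too much, and so we search in blocks of increasing length.

\begin{lemma}\label{lem:purge}
For every $\varepsilon>0$ there is a $y_0>0$ with the following property. Let $\rho_1=(1-y)\rho_2+y\rho_\perp$, where $\rho_2$ and $\rho_\perp$ are states with orthogonal supports and $0\leq y\leq y_0$. For large $n$, some repair of size at most $\varepsilon n$ maps $\rho_1^{\otimes n}$ to a state $\varepsilon$-close to $\rho_2^{\otimes n}$.
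\end{lemma}

\begin{proof}
View $\rho_1^{\otimes n}$ as a mixture in which each site is \textit{bad}, meaning in the state $\rho_\perp$, with probability $y$. Fix the set of bad sites. A query controlled on the support projector of $\rho_2$ is then an ordinary query to the indicator string of this set, and it does not disturb the sites.

The server maintains a set of flagged sites, initially empty. Fix an integer $b\geq2$. In pass $j=0,1,\ldots$, divide the sites into $\lceil n/b_j\rceil$ blocks of length at most $b_j\equiv4^jb$. Search each block for an unflagged bad site, and flag the whole block if one is detected. Stop after the first pass with $4^j\geq n^{2/3}$.

An unflagged bad site survives a pass with probability at most $1/16$. So the expected number of such sites before pass $j$ is at most $yn16^{-j}$. In particular, all bad sites are flagged at the end with probability $1-O(n^{-1/3})$.

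Every block flagged in pass $j$ contains a previously unflagged bad site. The expected total number of flagged sites is thus at most
\begin{equation}
\sum_{j\geq0}b_j\,yn16^{-j}=\tfrac43byn.\label{eq:flag}
\end{equation}
Since $b_j\leq n$ in all passes for large $n$, Lemma~\ref{lem:tools} bounds the size of the searches by
\begin{equation}
\sum_j\frac{2n}{b_j}\,O\big(\sqrt{b_j}\log b_j\big)=O\big(nb^{-1/2}\log b\big),
\end{equation}
with a constant depending only on $k$ and $d$.

Choose $b$ so that this is at most $\varepsilon n/2$. Choose $\beta>0$ so that replacing $\beta n$ sites has size at most $\varepsilon n/2$. By \eqref{eq:flag}, we can then choose $y_0$ so that more than $\beta n$ sites are flagged with probability at most $\varepsilon/4$. If at most $\beta n$ sites are flagged, the server replaces them by fresh copies of $\rho_2$. Outside an event of probability $\varepsilon/4+o(1)$, the result is exactly $\rho_2^{\otimes n}$.
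\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Order the eigenvalues of $\rho$ non-increasingly. Fix a state $\tau$ that is diagonal in the same basis and has entries $\tau_1>\cdots>\tau_d>0$. For small $x>0$, set
\begin{equation}
\rho_1\equiv(1-x)\rho+x\tau,\qquad\rho_2\equiv\frac{\Pi\rho_1\Pi}{\Tr\{\Pi\rho_1\}},
\end{equation}
where $\Pi$ is the support projector of $\rho$. Let $\eta\equiv x\tau_d$. The repair has four stages.

First, if $\rho_0$ is $\eta$-close to $\rho$, then $\rho_1\geq(1-x)\rho_0$. So some replacement noise $\mathcal M$ of strength $x$ maps $\rho_0$ to $\rho_1$. Apply it to all sites. If $\|h\|\leq1$ and $\Tr\{\rho_1h\}=0$, then $\|\mathcal M^\dagger(h)\|\leq1$ and $\Tr\{\rho_0\mathcal M^\dagger(h)\}=0$. Hence the resulting state is $(\rho_1,C)$-centered.

Second, $\rho_1$ has distinct positive eigenvalues, so Proposition~\ref{prop:generic} produces $\rho_1^{\otimes n}$.

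Third, $\rho_1$ commutes with $\Pi$ and has probability at most $x$ outside it, so Lemma~\ref{lem:purge} produces $\rho_2^{\otimes n}$. This stage is omitted if $\rho$ has full rank.

Fourth, $\rho_2$ has the same support as $\rho$ and tends to $\rho$ as $x\to0$. Thus $\rho\geq(1-x')\rho_2$ for some $x'$ that tends to zero with $x$. Replacement noise of strength $x'$ produces $\rho^{\otimes n}$.

We can fix $x$, depending only on $\rho$ and $\varepsilon$, so that for large $n$ each stage has size at most $\varepsilon n/4$ and error at most $\varepsilon/4$.
\end{proof}

\section{From random permutations to distributed erasure}\label{sec:ach}

\begin{theorem}\label{thm:main}
For every state $\sigma_{Y_1\cdots Y_m}$ and every division of the systems among the laboratories,
\begin{equation}
\mathcal D(Y_1;\cdots;Y_m)_\sigma=I(Y_1;\cdots;Y_m)_\sigma.
\end{equation}
\end{theorem}

\begin{proof}
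In view of Proposition~\ref{prop:conv}, we need only prove achievability. Let $\rho\equiv\bigotimes_j\sigma_{Y_j}$. For a tuple $\pi=(\pi_1,\ldots,\pi_m)$ of permutations, let $U_\pi$ permute the $n$ copies of each $Y_j$ according to $\pi_j$. This unitary is a tensor product over the laboratories. Let $\omega$ be the uniform average of the states $\sigma_\pi\equiv U_\pi\sigma^{\otimes n}U_\pi^\dagger$. It is exchangeable.

The first two sites contain $2m$ systems. These come from $2m$ different copies of $\sigma$, except with probability at most $2m^2/n$. When they do, their state is $\rho\otimes\rho$. Hence $\omega$ is $(\rho,2m^2)$-centered. Theorem~\ref{thm:repair} gives a repair of size at most $\varepsilon n$ that brings it $\varepsilon/2$-close to $\rho^{\otimes n}$.

It remains to reduce the number of unitaries. Let $\Pi$ be the tensor product of the typical projectors of the states $\sigma_{Y_j}^{\otimes n}$, which commutes with every $U_\pi$. Let $\Pi_\pi$ be the typical projector of $\sigma^{\otimes n}$ conjugated by $U_\pi$. For every $\delta>0$ and large $n$, the hypotheses of the covering lemma hold with
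\begin{equation}
D=2^{n[\sum_jH(Y_j)_\sigma+\varepsilon/3]},\qquad D'=2^{n[H(X)_\sigma-\varepsilon/3]}.
\end{equation}
So $\omega$ is $\varepsilon/2$-close to a mixture of at most $2^{n[I(Y_1;\cdots;Y_m)_\sigma+\varepsilon]}$ of the states $\sigma_\pi$. The same repair applied to this mixture satisfies \eqref{eq:goal}.
\end{proof}

A second use of Theorem~\ref{thm:repair} concerns a block of $m$ sites of the same kind. For a state $\xi$ on $X^m$, we write $\bar\xi\equiv\frac1m\sum_j\xi_{X_j}$ for its \textit{average marginal}.

\begin{corollary}\label{cor:block}
Let $\rho$, $\varepsilon$, and $\eta$ be as in Theorem~\ref{thm:repair}. Let $\xi$ be a state on $X^m$, for any $m$, such that $\bar\xi$ is $\eta$-close to $\rho$. For all sufficiently large $t$, with $n=mt$, a uniformly random permutation of the $n$ sites followed by a repair of size at most $\varepsilon n$ maps $\xi^{\otimes t}$ to a state $\varepsilon$-close to $\rho^{\otimes n}$.
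\end{corollary}

\begin{proof}
Let $\omega$ be the permuted state, and let $h$ be Hermitian with $\|h\|\leq1$ and $\Tr\{\bar\xi h\}=0$. Then
\begin{multline}
n(n-1)\Tr\{\omega_{X_1X_2}(h\otimes h)\}\\
\leq\Tr\Big\{\xi^{\otimes t}\Big(\sum_{s=1}^nh_{X_s}\Big)^2\Big\}\leq tm^2.
\end{multline}
The first inequality follows by expanding the square and dropping the diagonal terms. The second holds because the sum consists of $t$ independent block terms of mean zero and norm at most $m$. Thus $\omega$ is $(\bar\xi,2m)$-centered, and Theorem~\ref{thm:repair} applies.
\end{proof}

\section{Superadditivity of entanglement cost}\label{sec:cost}

We now take two laboratories. The entanglement cost $E_C(\rho)$ is the least rate of ebits from which LOCC can prepare $\rho^{\otimes n}$ with vanishing error in trace distance. It equals $\inf_m\frac1mE_F(\rho^{\otimes m})$, where $E_F$ is the entanglement of formation \cite{HHT01}.

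\begin{theorem}\label{thm:cost}
Let $\xi$ be a state of $m$ pairs $A_1B_1,\ldots,A_mB_m$, with Alice holding all the $A_j$ and Bob all the $B_j$. Then
\begin{equation}
E_C(\xi)\geq E_C(\xi_{A_1B_1}\otimes\cdots\otimes\xi_{A_mB_m}).\label{eq:super1}
\end{equation}
If all pairs have the same local dimensions, then also
\begin{equation}
E_C(\xi)\geq mE_C(\bar\xi).\label{eq:super2}
\end{equation}
\end{theorem}

\begin{proof}
Alice and Bob prepare $\xi^{\otimes t}$ with error $o(1)$ from $t[E_C(\xi)+\varepsilon]$ ebits. For \eqref{eq:super1} they then run the protocol of Theorem~\ref{thm:main}. For \eqref{eq:super2} they run the protocol of Corollary~\ref{cor:block} with $\rho=\bar\xi$.

In both cases the random permutations are LOCC operations. By Lemma~\ref{lem:small}, the repair takes at most $\varepsilon mt$ further ebits. The output is $(\varepsilon+o(1))$-close to $t$ copies of the product of the marginals in the first case, and to $\bar\xi^{\otimes mt}$ in the second. Letting $\varepsilon$ tend to zero slowly as $t\to\infty$ proves both claims.
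\end{proof}

Combining \eqref{eq:super2} with $E_F\geq E_C$ and the choice $\xi=\rho^{\otimes m}$ gives
\begin{equation}
E_C(\rho)=\inf\left\{\tfrac1mE_F(\xi):m\geq1,\ \bar\xi=\rho\right\}.
\end{equation}
The tensor-power constraint in the usual regularization can therefore be replaced by a constraint on one site.

Since $E_C(\xi)\leq H(A_1\cdots A_m)_\xi$, we also obtain a monogamy relation with no dimension factor. If all $m$ pairs are in the state $\rho$, then
\begin{equation}
E_C(\rho)\leq\tfrac1mH(A_1\cdots A_m)_\xi.
\end{equation}

\section{Catalytic conversion as asymptotic conversion}\label{sec:cat}

Let $\sigma$ and $\rho$ be bipartite states, with $\rho$ on $X$. The standard rate $R(\sigma\to\rho)$ is the supremum of those $r$ for which LOCC converts $\sigma^{\otimes n}$ into $\rho^{\otimes\lfloor rn\rfloor}$ with vanishing error in trace distance. We compare it with a much more permissive rate.

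\begin{definition}[Catalytic rate]
The rate $R_{\mathrm{cat}}(\sigma\to\rho)$ is the supremum of those $r$ with the following property. For every $\eta>0$ there are integers $a\geq1$ and $m\geq ra$, finite-dimensional bipartite states $\tau_1,\ldots,\tau_s$, and an LOCC channel
\begin{equation}
\Lambda:\ \sigma^{\otimes a}\otimes\tau_1\otimes\cdots\otimes\tau_s\mapsto\zeta_{X^mC_1\cdots C_s}
\end{equation}
such that
\begin{enumerate}
\item $\zeta_{C_i}=\tau_i$ for every $i$, and
\item the average marginal of $\zeta_{X^m}$ is $\eta$-close to $\rho$.
\end{enumerate}
\end{definition}

The catalysts may become correlated with the output and with one another, and they may grow without bound as $\eta\to0$. The case $s=1$ includes the usual correlated catalysis. The case $s=0$ includes asymptotic conversion with a per-copy error criterion.

\begin{theorem}\label{thm:cat}
If $\sigma$ has positive distillable entanglement $E_D(\sigma)$, then for every $\rho$,
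\begin{equation}
R_{\mathrm{cat}}(\sigma\to\rho)=R(\sigma\to\rho).
\end{equation}
\end{theorem}

\begin{proof}
The inequality $R\leq R_{\mathrm{cat}}$ follows from the definitions. For the converse, fix $0<r<R_{\mathrm{cat}}$ and $\varepsilon>0$. Take $\eta$ from Theorem~\ref{thm:repair}, and take a catalytic protocol for this $\eta$. Write $\tau\equiv\bigotimes_i\tau_i$ and $\xi\equiv\zeta_{X^m}$. The state $\tau$ can be prepared from some finite number $c$ of ebits. Fix a positive integer $t\geq c/\varepsilon$.

Prepare $\tau^{\otimes n}$ from $cn$ ebits. One \textit{round} consists of the two steps
\begin{equation}
(\sigma^{\otimes a}\otimes\tau)^{\otimes n}\longrightarrow\zeta^{\otimes n}\longrightarrow(\xi\otimes\tau)^{\otimes n}.
\end{equation}
The first step is $\Lambda^{\otimes n}$. The second is distributed erasure of the correlations among $X^m,C_1,\ldots,C_s$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:small}, it can be done with $o(n)$ ebits and error $o(1)$. The catalysts are then back in their product state, so $t$ rounds produce $\xi^{\otimes nt}$ with error $o(1)$.

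Let $n_1\equiv mnt$. By Corollary~\ref{cor:block}, another $\varepsilon n_1$ ebits turn $\xi^{\otimes nt}$ into a state $\varepsilon$-close to $\rho^{\otimes n_1}$. For large $n$, the whole procedure consumes $ant\leq n_1/r$ copies of $\sigma$ and at most $3\varepsilon n_1$ ebits. These ebits can be distilled with error $o(1)$ from $4\varepsilon n_1/E_D(\sigma)$ further copies.

We have thus achieved the rate
\begin{equation}
\left[1/r+4\varepsilon/E_D(\sigma)\right]^{-1}
\end{equation}
with error at most $2\varepsilon$, for all large $n_1$ divisible by $mt$. Other output lengths are obtained by discarding a bounded number of copies. Letting $\varepsilon$ tend to zero slowly gives $R\geq r$.
\end{proof}

Taking $\sigma$ to be an ebit shows that the catalytic entanglement cost of every state is $E_C$. Taking $\rho$ to be an ebit recovers the distillation result of \cite{GKS24}. Every state with $0<E_D<E_C$ therefore remains irreversible in the presence of such catalysts.

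Say that $\sigma$ converts to $\rho$ \textit{by correlated catalysis} if the above definition can be met with $a=m=s=1$ for every $\eta>0$.

\begin{corollary}
A distillable state $\sigma$ converts to a state $\rho$ by correlated catalysis if and only if $R(\sigma\to\rho)\geq1$.
\end{corollary}

\begin{proof}
That a rate of at least one implies correlated catalysis is proved in \cite{KDS21}. The other implication follows from Theorem~\ref{thm:cat}.
\end{proof}

\section{Capacities from single-use inputs}\label{sec:cap}

Let $\mathcal N_{A'\to B}$ be a channel with isometric extension $V_{A'\to BE}$. Given an input $\rho_{A'}$, purify it by a system $A$, and let $\psi^\rho_{ABE}$ be the pure state obtained by applying $V$.

The classical, quantum, and private capacities are \cite{MSW04,D05,W17}
\begin{align}
C(\mathcal N)&=\sup\tfrac1m\left[H(B^m)_\xi-E_F(\xi_{B^m:E^m})\right],\label{eq:C}\\
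Q(\mathcal N)&=\sup\tfrac1m\left[H(B^m)_\xi-H(RB^m)_\xi\right],\label{eq:Q}\\
P(\mathcal N)&=\sup\tfrac1m\left[I(R;B^m)_\xi-I(R;E^m)_\xi\right].\label{eq:P}
\end{align}
The suprema are over all $m$ and all states $\xi_{RB^mE^m}$ obtained by applying $V^{\otimes m}$ to a state of $RA'^m$. In \eqref{eq:P} the system $R$ is classical.

The one-way distillable entanglement and secret key of a pure state $\psi_{ABE}$ are \cite{DW05}
\begin{align}
D_\to(\psi)&=\sup\tfrac1n\left[H(B^n|J)-H(RB^n|J)\right],\label{eq:D}\\
K_\to(\psi)&=\sup\tfrac1n\left[I(R;B^n|J)-I(R;E^n|J)\right].\label{eq:K}
\end{align}
Here the suprema are over all $n$ and all channels $A^n\to RJ$ applied to $\psi^{\otimes n}$. The system $J$ is classical, and in \eqref{eq:K} so is $R$.

\begin{theorem}\label{thm:cap}
For every finite-dimensional channel,
\begin{align}
C(\mathcal N)&=\sup_\rho\left[H(B)_{\psi^\rho}-E_C(\psi^\rho_{B:E})\right],\label{eq:C1}\\
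Q(\mathcal N)&=\sup_\rho D_\to(\psi^\rho),\label{eq:Q1}\\
P(\mathcal N)&=\sup_\rho K_\to(\psi^\rho),\label{eq:P1}
\end{align}
where $\rho$ ranges over inputs to a single use.
\end{theorem}

\begin{proof}
Tensor-power inputs in \eqref{eq:C} give the inequality $\geq$ in \eqref{eq:C1}. In \eqref{eq:D} and \eqref{eq:K}, the state conditioned on any value of $J$ is an output of $V^{\otimes n}$. This gives $\geq$ in \eqref{eq:Q1} and \eqref{eq:P1}.

For the other direction, fix $m$ and $\xi$, and let $\rho$ be the average marginal of the corresponding input. Regard $B$ and $E$ as two laboratories and $X=BE$ as a site. The average marginal of $\xi_{X^m}$ is then $\psi^\rho_{BE}$. We have
\begin{equation}
H(B^m)_\xi-E_F(\xi_{B^m:E^m})\leq m\left[H(B)_{\psi^\rho}-E_C(\psi^\rho_{B:E})\right].
\end{equation}
For the first term we used subadditivity and concavity of entropy, and for the second we used $E_F\geq E_C$ and \eqref{eq:super2}. This proves \eqref{eq:C1}.

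Next apply the protocol of Corollary~\ref{cor:block}, with target $\psi^\rho_{BE}$, to the $n=mt$ sites of $\xi_{RX^m}^{\otimes t}$. Record the permutation in a classical register $J$, and call the resulting state $\Omega_{JR^tB^nE^n}$. A permutation of the sites does not change the entropy of any of
\begin{equation}
B^n,\quad E^n,\quad R^tB^n,\quad R^tE^n.
\end{equation}
By Lemma~\ref{lem:small}, the repair changes each of these four entropies by at most $\varepsilon n$, for every value of $J$.

The marginal $\Omega_{B^nE^n}$ is $\varepsilon$-close to $(\psi^\rho_{BE})^{\otimes n}$. By Uhlmann's theorem, some channel $A^n\to R^tJ$ maps $(\psi^\rho)^{\otimes n}$ to a state $2\sqrt\varepsilon$-close to $\Omega$. We may dephase its output $J$, and also $R^t$ if $R$ is classical, without increasing this distance.

By continuity, the four entropies conditioned on $J$ in this state differ from those of $\xi^{\otimes t}$ by $O(\sqrt\varepsilon\,n+1)$. Insert this channel into \eqref{eq:D} or \eqref{eq:K}, and let $t\to\infty$ and then $\varepsilon\to0$. We find that $D_\to(\psi^\rho)$ is at least the value of $\xi$ in \eqref{eq:Q}, and that $K_\to(\psi^\rho)$ is at least its value in \eqref{eq:P}.
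\end{proof}

\begin{remark}
Nobody acts on the environment in this argument. The repair serves only to exhibit a state $\Omega$, which the sender then produces by acting on her own purifying systems.
\end{remark}

\begin{remark}
The einselection cost of \cite{BBMW18} equals the discord $I(A;B)-I(Z;B)$, where $Z$ is the outcome of a measurement on $A$. Let $\mathcal E^\infty$ be its infimum per copy over measurements on many copies. The Koashi--Winter identity $\max I(Z;B)=H(B)-E_F(\psi_{B:E})$ \cite{KW04} turns \eqref{eq:C1} into
\begin{equation}
C(\mathcal N)=\sup_\rho\left[I(A;B)_{\psi^\rho}-\mathcal E^\infty(\psi^\rho_{AB})\right].
\end{equation}
Without the second term, this is the formula for the entanglement-assisted capacity. For each input, the penalty for lacking assistance is the regularized einselection cost.
\end{remark}

\section{Discussion}\label{sec:disc}

We have shown that correlations between distributed systems can be erased without damage to the systems themselves. With a vanishing rate of quantum communication, the noise required is the total correlation, just as in a single laboratory. The reason is that, once the copies have been shuffled, all remaining dependence is carried by a few collective variables, and coherent queries reach these variables at sublinear cost. This gave a superadditivity property of entanglement cost, the equality of catalytic and standard conversion rates for distillable initial states, and capacity formulas with single-use inputs.

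Several things are not proved here. Theorem~\ref{thm:cost} compares a state with the product of its marginals. It does not show that $E_C$ is additive on products of different states, although it shows that additivity would imply full strong superadditivity. The right-hand sides in Theorem~\ref{thm:cap} still contain regularized functions of a state, so they do not by themselves make the capacities computable.

Theorem~\ref{thm:cat} needs distillability in order to pay for the catalysts and the repairs. We do not know whether distributed erasure is possible by LOCC alone, and the theorem leaves bound entangled initial states open. We have also not tried to optimize the size $O(n^{3/4}\log n)$ in Proposition~\ref{prop:generic}. Finally, a repair needs the cooperation of every laboratory, whereas conditional erasure \cite{BBMW18} leaves one system untouched. It would be interesting to determine which correlations can be erased when both restrictions are imposed at once.

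\end{document}
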